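# Polynomial-Time Sequential Monte Carlo for Zero–One Tables With Stable Margins

Claude

*Autonomous unpublished manuscript*

Chen, Diaconis, Holmes, and Liu (2005) generate zero–one tables from conditional-Poisson distributions, which give the exact law of a column when the later column sums are ignored. We take those sums into account. Let $\theta\ge1$ bound the factor by which the number of $m\times n$ tables grows when one unit is moved from the largest column sum to the smallest. We prove that a concave program built from conditional-Poisson entropies gives the law of the leading columns of a uniform table, outside a set of probability $\varepsilon$, to within a factor polynomial in $m$, $n$, $\theta$, and $1/\varepsilon$. If the original sampler is resampled after each cell according to this program, it becomes a fully polynomial randomized approximation scheme on every P-stable class of margins. The same holds for arbitrary row sums when the column sums take boundedly many values. No sparsity is assumed. The degree of the polynomial is large, and we do not obtain polynomial time for all margins.

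KEY WORDS: Bethe approximation; Conditional-Poisson distribution; Counting problem; Resampling; Stable polynomial; Zero–one table.

## 1. INTRODUCTION

### 1.1 An Archipelago With One Rich Island

Consider an occurrence matrix whose rows are species and whose columns are islands. One species is widespread, and each of the others lives on a single island. One island is rich, and each of the others supports a single species. The row sums are $(1,\dots,1,a)$ and the column sums are $(b,1,\dots,1)$.

Chen et al. (2005) proposed filling such a table column by column. Their Theorem 1 says that, given the row sums $r_i$ and the first column sum only, the first column has the conditional-Poisson (CP) distribution with weights $r_i/(n-r_i)$. Their sequential importance sampling (SIS) method uses this law at every column.

The neglected column sums can matter a great deal. Bezáková, Sinclair, Štefankovič, and Vigoda (2012) showed that, for suitable $a$ and $b$ proportional to the size of the table, any subexponential number of SIS trials underestimates the number of these tables by an exponential factor, with high probability. We show that resampling with suitable scores removes this failure, in this example and on a large class of irregular margins.

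### 1.2 Problem Formulation

Let $\Sigma$ be the set of $m\times n$ zero–one tables with row sums $\mathbf r$ and column sums $c_1\ge\dots\ge c_n$, and assume that $Z=|\Sigma|>0$. Write $\mathbf c^{u\to v}$ for the vector obtained from $\mathbf c$ by moving one unit from $c_u$ to $c_v$. Let $Z^+$ count the tables with margins $\mathbf r$ and $\mathbf c^{1\to n}$, let $K$ be the number of distinct column sums, and put
$$\theta=\max\{1,Z^+/Z\},\qquad \theta_*=\min\{\theta,(2mn)^K\}.$$
Our bounds hold for all margins and are polynomial in $m$, $n$, and $\theta_*$. Section 5 shows that $\theta$ is polynomially bounded on every class that is P-stable in the sense of Jerrum and Sinclair (1990).

The earlier guarantees that we know for sequential importance samplers concern sparse tables. With $M$ ones in the table, Blanchet (2009) proved that a sampler of Chen et al. has bounded coefficient of variation when one margin is bounded and the other has maximum $o(M^{1/2})$ and sum of squares $O(M)$. Bayati, Kim, and Saberi (2010) analyzed a related sampler for margins of order $M^{1/4-\epsilon}$. The proposals of Harrison and Miller (2013) and Chen et al. (2026) improve empirical performance, without polynomial bounds for general irregular margins. Markov chain methods run in polynomial time for all margins (Jerrum, Sinclair, and Vigoda 2004; Fu, Qin, and Wang 2026), and we do not claim to be faster than they are.

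Our main step is a deterministic estimate of the number of completions of a partial table. The general estimates of Barvinok (2010) and Brändén, Leake, and Pak (2023) allow errors at least exponential in the dimensions. Recent algorithms for the permanent achieve subexponential factors (Kudria, Luo, and Majid 2026). Asymptotic formulas are sharper, but require sparse, nearly regular, or uniformly dense margins (see Barvinok and Hartigan 2013; Liebenau and Wormald 2023). We use the Bethe approximation, which is known to be a lower bound (Anari and Oveis Gharan 2017; Straszak and Vishnoi 2019). Our contribution is an upper bound that exceeds it by a factor polynomial in $m$, $n$, and $\theta_*$.

Section 2 describes the sampler. Section 3 defines the scores and states the two theorems. Section 4 relates the differences between columns to $\theta$. Section 5 gives applications, and Section 6 discusses what remains open. The theorems are proved in the appendixes. Throughout, $C$ denotes an absolute constant that may change from line to line.

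## 2. SEQUENTIAL IMPORTANCE SAMPLING WITH RESAMPLING

Order the cells column by column, from top to bottom. A *partial table* $x$ assigns zeros and ones to an initial segment of the cells. Let $Z(x;\mathbf c')$ count its extensions with margins $\mathbf r$ and $\mathbf c'$, and write $Z(x)=Z(x;\mathbf c)$.

Let $e_d$ be the $d$th elementary symmetric polynomial. The CP distribution of size $d$ with weights $y$ gives a $d$-element set $S$ the probability $y^S/e_d(y)$, where $y^S=\prod_{i\in S}y_i$. We keep the trial distribution of Chen et al. (2005). If $n'$ columns remain and row $i$ still needs $s_i$ ones, then the next column is CP with weights $s_i/(n'-s_i)$, and rows with $s_i\in\{0,n'\}$ are forced. Let $Q(x'\mid x)$ be the resulting conditional law of the next cell.

Suppose that we have a score $\hat B(x)\ge0$ that is positive exactly when $Z(x)$ is. Start with $N$ empty tables $x_a$, called particles, with weights $W_a=1/N$. For each of the $mn$ cells, do the following.

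1. Compute $U=\sum_aW_a\hat B(x_a)$. If $U=0$, stop and return 0.
2. Generate $N$ new particles independently. For each, choose the parent $x=x_a$ with probability $W_a\hat B(x_a)/U$, draw $x'$ from $Q(\cdot\mid x)$, and give it the weight
$$\frac{U}{N\hat B(x)Q(x'\mid x)}. \tag{1}$$

For a function $f$ on $\Sigma$, the output is $\hat Z(f)=\sum W_af(x_a)$, summed over the final particles that lie in $\Sigma$.

Resampling by such scores is standard (Liu and Chen 1998), and Lindsten, Helske, and Vihola (2018) obtained scores from belief propagation. The principle that crude counts can be amplified to accurate ones is due to Sinclair and Jerrum (1989). What is needed here is a score that is provably accurate enough.

## 3. SCORING PARTIAL TABLES: THEORY AND IMPLEMENTATION

### 3.1 The Entropy of the Conditional-Poisson Distribution

For $p\in[0,1]^k$ with integer sum $d$, let $H(p)$ be the largest entropy of a random $d$-element set with inclusion probabilities $p$. For $p\in(0,1)^k$ the maximizer is CP (Chen, Dempster, and Liu 1994). By convex duality,
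$$H(p)=\inf_{y>0}\Big\{\log e_d(y)-\sum_ip_i\log y_i\Big\}. \tag{2}$$
Let $h(p)$ be the entropy of independent Bernoulli variables with means $p_i$.

A real polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. We use three known facts.

**(S1)** The polynomial $e_d$ is stable. Stability is preserved by products, positive rescaling and identification of variables, substitution of real numbers, and differentiation, and hence by extracting the coefficient of a power of a variable. A stable polynomial with nonnegative coefficients is log-concave on the positive orthant, and in one variable it has log-concave coefficients (Wagner 2011; Anari and Oveis Gharan 2017, sec. 2).

**(S2)** Zero–one variables with a stable generating polynomial are negatively associated: increasing functions of disjoint sets of them have nonpositive covariance (Borcea, Brändén, and Liggett 2009).

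**(S3)** For such variables, the two conditional laws of the remaining coordinates, given the value of one coordinate, can be coupled to differ in at most one place (Pemantle and Peres 2014, prop. 2.2).

We also use the identity
$$e_{d-1}(y)e_{d+1}(y)=\sum_{|S|=|S'|=d}\frac{|S\setminus S'|}{|S\setminus S'|+1}\,y^Sy^{S'}. \tag{3}$$
It follows by comparing coefficients, because $\binom{2D}{D+1}=\binom{2D}{D}D/(D+1)$. In particular, $\Psi_s=e_{s-1}^2-e_{s-2}e_s$ is symmetric with nonnegative coefficients. Let $y_{-j}$ be $y$ without its $j$th entry, and let $\pi_j(s)=y_je_{s-1}(y_{-j})/e_s(y)$ be the CP inclusion probability at size $s$. Expanding in $y_j$ gives
$$\pi_j(s)-\pi_j(s-1)=\frac{y_j\Psi_s(y_{-j})}{e_s(y)e_{s-1}(y)}\ge0. \tag{4}$$

### 3.2 Computing the Scores

Let $\mathcal P(x)$ be the polytope of matrices in $[0,1]^{m\times n}$ that have margins $\mathbf r,\mathbf c$ and agree with $x$. Define
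$$b(P)=\sum_iH(P_{i\cdot})+\sum_j\{H(P_{\cdot j})-h(P_{\cdot j})\},\qquad B(x)=\max_{P\in\mathcal P(x)}e^{b(P)}. \tag{5}$$
Set $B(x)=0$ if the polytope is empty. Its vertices are integral, so this happens exactly when $Z(x)=0$.

Suppose that $x$ is a first column, and delete from (5) the terms and constraints of the later columns. The maximum becomes $\prod_i\binom{n-1}{r_i-x_i}$, which is proportional to the law in Theorem 1 of Chen et al. (2005). Thus (5) corrects that law by one term for each neglected column.

The function $b$ is concave, by an argument of Anari and Oveis Gharan (2017). Substituting $y_i=p_iu_i$ in (2) and using (S1) expresses $H(p)+\sum p_i\log p_i$ as an infimum of concave functions. Because $H(p)=H(1-p)$, the function $H-h/2$ is concave. Finally, $b$ is the sum of $H-h/2$ over all rows and columns.

To maximize $b$, use network flows to find the cells that are constant on $\mathcal P(x)$. An average of at most $2mn$ tables gives a point whose other entries are at least $1/(2mn)$ from 0 and 1. Shrink the polytope toward this point by the factor $1-1/(20mn)$. This lowers the maximum of $b$ by at most $.1$, because $|b|\le mn$.

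The nonconstant entries now stay at least $\zeta=1/(40m^2n^2)$ from 0 and 1. The ratio of two CP weights is the ratio of the probabilities of the patterns $(0,1)$ and $(1,0)$, so it is at least $\zeta^2$ by (S2). Hence $b$ has a polynomial Lipschitz constant, and (2) is a convex problem in $\log y$ on a box of polynomial size. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore gives, in deterministic polynomial time, a score with
$$B(x)/2\le\hat B(x)\le B(x). \tag{6}$$

### 3.3 Justification of the Scores

Let $\ell=\ell(x)$ be the last column in which $x$ has a filled cell, with $\ell(\emptyset)=0$. When $Z(x)>0$, put
$$\theta(x)=\max\{1,\ Z(x;\mathbf c^{\ell+1\to n})/Z(x)\},$$
with $\theta(x)=1$ if $\ell=n$. Thus $\theta(\emptyset)=\theta$. A uniform table begins with $x$ with probability $Z(x)/Z$.

**Theorem 1.** There is an absolute constant $C$ such that the following hold for all feasible margins.

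(a) Every partial table with $Z(x)>0$ satisfies
$$B(x)\le Z(x)\le\big[2mn\min\{\theta(x),(2mn)^K\}\big]^C B(x).$$
In particular, $B(\emptyset)\le Z\le(2mn\theta_*)^CB(\emptyset)$.

(b) Let $0<\varepsilon<1$ and $\Lambda=(2mn\theta_*/\varepsilon)^C$. For all but a fraction $\varepsilon$ of the tables in $\Sigma$, every initial segment $x$ satisfies $Z(x)\le\Lambda B(x)$ and
$$\Lambda^{-1}\frac{B(x)}{B(\emptyset)}\le\frac{Z(x)}Z\le\Lambda\frac{B(x)}{B(\emptyset)}.$$

**Theorem 2.** Run the sampler of Section 2 with the scores (6), and fix $f:\Sigma\to[0,1]$. Then $\hat Z(f)$ is unbiased for $\sum_{T\in\Sigma}f(T)$. There is an absolute constant $C$ such that, for $0<\varepsilon,\delta<1$ and $N\ge\{2mn\theta_*/(\varepsilon\delta)\}^C$,
$$\Pr\Big\{\Big|\hat Z(f)-\sum_{T\in\Sigma}f(T)\Big|>\varepsilon Z\Big\}\le\delta.$$
The running time is polynomial in $m$, $n$, and $N$.

Taking $f=1$ estimates the number of tables. If $f$ is the indicator of a rejection region, then $\hat Z(f)/\hat Z(1)$ estimates the $p$ value with additive error $O(\varepsilon)$, with probability at least $1-2\delta$. This holds for each fixed event. Taking expectations shows that a valid final particle, chosen in proportion to its weight, is within $O(\varepsilon+\delta)$ of uniform in total variation.

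## 4. A CLOSER COMPARISON OF THE COLUMNS

Appendix A shows that a column contributes little to the error of (5) if many later columns resemble it. Here we show that columns without this property force $\theta(x)$ to be large.

Fix $x$ with $Z(x)>0$. Let $T$ be a uniform completion of $x$, and let $p_{ij}=ET_{ij}$. All columns named in this section have index greater than $\ell$. For two columns $t$ and $j$, let $A_{tj}$ and $D_{tj}$ count the rows in which $(T_{it},T_{ij})$ equals $(1,0)$ and $(0,1)$, respectively. Then $A_{tj}-D_{tj}=c_t-c_j$.

*Definition 1.* Write $o(p)=p/(1-p)$. For $t\le j$, put
$$\omega_{tj}=\min_{i:\,0<p_{it}<1}\frac{o(p_{ij})}{o(p_{it})},\qquad \Gamma_t=\sum_{j=t}^n\omega_{tj},$$
where a minimum over no rows is 1. We regard $\Gamma_t\ge1$ as the effective number of remaining columns that resemble column $t$.

**Lemma 1.** For distinct columns $t,j$ and every row $i$,
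$$\Pr(T_{it}=0,T_{ij}=1)\,Z(x)\ge\Pr(T_{it}=1,T_{ij}=0)\,Z(x;\mathbf c^{j\to t}). \tag{7}$$
If $t<j$, then $p_{ij}\le p_{it}$, with equality when $c_t=c_j$, and
$$\gamma_{tj}:=E\frac{D_{tj}}{A_{tj}+1}\le\omega_{tj}^{1/2}. \tag{8}$$

*Proof.* We first note that if $\alpha(z)+u\beta(z)$ is stable, then its coefficients satisfy
$$\alpha_k\beta_{k+1}\le\alpha_{k+1}\beta_k. \tag{9}$$
Differentiating $k$ times reduces this to $k=0$, and we may assume that $\beta\not\equiv0$. By stability, $\alpha/\beta$ has nonnegative imaginary part in the upper half-plane. Hence $\alpha'\beta-\alpha\beta'\ge0$ on the real line, and (9) is its value at 0.

Now drop the constraints on the sums of columns $t$ and $j$. Mark $T_{it}$ by $u$, $T_{ij}$ by $v$, and the other ones in these columns by $z$ and $w$. The generating polynomial is obtained from the product of the row polynomials by extracting coefficients for the other columns, so it is stable. It is homogeneous. Interchanging the two entries of row $i$ shows that it has the form
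$$a(z,w)+(u+v)g(z,w)+uv\,\tilde a(z,w).$$
Index coefficients by the power of $z$. The number of tables with $k$ ones in column $t$ is $f_k=a_k+g_k+g_{k-1}+\tilde a_{k-1}$. Apply (9) to $a(1,w)+ug(1,w)$ and to $g(z,1)+v\tilde a(z,1)$, and apply (S1) to $g(z,1)$. We obtain
$$a_{k+1}g_{k-1}\le a_kg_k,\qquad \tilde a_kg_{k-1}\le\tilde a_{k-1}g_k,\qquad g_{k+1}g_{k-1}\le g_k^2.$$
Thus $f_{k+1}g_{k-1}\le f_kg_k$, which is (7) when $k=c_t$.

Let $t<j$. Given the other columns, the $A_{tj}$ patterns $(1,0)$ are placed uniformly among the $A_{tj}+D_{tj}$ rows where the two columns differ. This gives the comparison of $p_{it}$ and $p_{ij}$. Next, change one pattern $(0,1)$ to $(1,0)$. Every table with column sums $\mathbf c^{j\to t}$ arises in this way, from exactly $A_{tj}+1$ tables, so $Z(x;\mathbf c^{j\to t})=\gamma_{tj}Z(x)$. Because $\gamma_{tj}\le1$, (7) implies that $p_{ij}\ge\gamma_{tj}p_{it}$ and $1-p_{it}\ge\gamma_{tj}(1-p_{ij})$. Multiplying these gives (8). ∎

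*Definition 2.* A *move* on an interval of columns $[u,v]$ is a nonnegative function $k(T,T')$ of two zero–one arrays on those columns, with $\sum_Tk(T,T')\le1$ for each $T'$. It vanishes unless $T$ has the prescribed column sums and $T'$ has the same margins except for one unit moved from column $u$ to column $v$. Its *yield* is $Y(T)=\sum_{T'}k(T,T')$. Put $\lambda_0=2^{32}$. For $\lambda\ge\lambda_0$, a move has *strength* $\lambda$ if $\Pr(Y\ge\lambda^{1/8})\ge1/2$.

The *direct move* on $[t,j]$ changes one pattern $(1,0)$ to $(0,1)$, with $k=1/(D_{tj}+1)$. Its yield is $A_{tj}/(D_{tj}+1)$, which is at least 1 if $c_t>c_j$. The same count applies to any column sums $\mathbf c'$, and gives the familiar inequality
$$Z(x;\mathbf c')\le Z\big(x;(\mathbf c')^{u\to v}\big)\quad\text{whenever }c'_u>c'_v. \tag{10}$$

**Lemma 2.** Let $\lambda\ge\lambda_0$.

(a) Moves on disjoint intervals with strengths $\lambda_1,\dots,\lambda_s$ satisfy $\sum_a\log\lambda_a\le32\log\theta(x)$.

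(b) If $\omega_{tj}\le1/\lambda$ and $c_t-c_j\ge\lambda^{1/4}$, then the direct move on $[t,j]$ has strength $\lambda$.

(c) Let $J$ be a set of at least $\lambda$ columns. Suppose that $u<t<j<v$, $c_u>c_t$, $c_j>c_v$, and $\omega_{tj}\le1/\lambda$ for all $j\in J$. Then some move on a subinterval of $[u,v]$ has strength $\lambda$.

*Proof.* (a) Perform any subfamily $I$ of the moves simultaneously, and let $\mathbf c_I$ be the resulting column sums. Multiplying the functions $k$ gives $Z(x)E\prod_{a\in I}Y_a\le Z(x;\mathbf c_I)$.

Transfer one unit from the right end of each interval in $I$ to the left end of the next. Where necessary, also transfer one from column $\ell+1$ to the first left end, and one from the last right end to column $n$. For nonempty $I$ this produces $\mathbf c^{\ell+1\to n}$, and (10) applies to each transfer. Therefore $E\prod_{a\in I}Y_a\le\theta(x)$ for every $I$. Summing over $I$ and using Jensen's inequality gives
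$$\tfrac1{16}\sum_a\log\lambda_a\le\sum_aE\log(1+Y_a)\le s\log2+\log\theta(x).$$
The claim follows because $\log2\le\frac1{32}\log\lambda_a$.

(b) By (8), $E(1/Y)\le2\gamma_{tj}+1/(c_t-c_j)\le3\lambda^{-1/4}$. Hence $Y\ge\lambda^{1/4}/6\ge\lambda^{1/8}$ with probability at least $1/2$.

(c) By (b), we may assume that $c_t-c_j<\lambda^{1/4}$ for all $j\in J$. Let $J_1(T)=\{j\in J:D_{tj}\ge1\}$, and let $i$ be the first row with $T_{iu}=1$ and $T_{it}=0$. For any $j\in J\setminus J_1$, we have $T_{ij}=0$. Choose such a $j$ and any row $i'$ with $T_{i'j}=1$ and $T_{i'v}=0$. Form $T'$ by moving the one in row $i$ from $u$ to $j$, and the one in row $i'$ from $j$ to $v$. Set
$$k(T,T')=\frac1{(|J_1(T)|+1)A_{jv}(T)},\qquad\text{so that}\qquad Y=\frac{|J|-|J_1|}{|J_1|+1}.$$

To see that this is a move, fix $T'$. The column $j$ lies in $J_1(T')$, which has $|J_1(T)|+1$ elements. Given $j$, row $i$ is the unique row of $T'$ with pattern $(0,1)$ in columns $t,j$. There are at most $D_{jv}(T')$ choices of $i'$, and each determines $T$. For each of them, $A_{jv}(T)\ge D_{jv}(T)+1\ge D_{jv}(T')$. Thus $\sum_Tk(T,T')\le1$.

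Finally, $\Pr(D_{tj}\ge1)\le(c_t-c_j+2)\gamma_{tj}\le2\lambda^{-1/4}$. With probability at least $1/2$, we have $|J_1|\le4\lambda^{-1/4}|J|$, and then $Y\ge\lambda^{1/4}/10\ge\lambda^{1/8}$. ∎

**Lemma 3.** For $t<n$, put $\mu_t=\min\{1/\omega_{t,t+1},\,c_t-c_{t+1}\}$, and let
$$L=\sum_{t>\ell}\frac1{\Gamma_t}+\sum_{t:\,\mu_t\ge\lambda_0}\log\mu_t.$$
Then $L\le C\log(2n\theta(x))$ and $L\le CK\log(2mn)$.

*Proof.* By Lemma 1, $\Gamma_t$ is at least the number of $j\ge t$ with $c_j=c_t$. Also, $\mu_t\le m$, and $\mu_t$ is nonzero for fewer than $K$ columns. This proves the second bound.

For the first bound, apply Lemma 2(a) and (b) to the intervals $[t,t+1]$, separately for odd and even $t$. This bounds the second sum in $L$ by $64\log\theta(x)$.

To treat the first sum, cut the columns greedily into consecutive blocks $I_1,\dots,I_s$, each with $4\lambda_0\le\sum_{t\in I_a}1/\Gamma_t\le4\lambda_0+1$. The remainder contributes less than $4\lambda_0$. It suffices to show that $s\le C\log(2n\theta(x))$, and we may assume that $s\ge2$.

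Put $n_a=|I_a|\ge4\lambda_0$, and choose $t_a\in I_a$ with $\Gamma_{t_a}\le n_a/(4\lambda_0)$. For $1\le a<s$, let $J_a$ consist of the last $\lceil n_{a+1}/2\rceil$ columns of $I_{a+1}$, and put $\lambda_a=2\lambda_0n_{a+1}/n_a$. Because $\omega_{tj}$ is nonincreasing in $j$, we have $\Gamma_t\ge(j-t+1)\omega_{tj}$. Consequently,
$$\omega_{t_aj}\le1/\lambda_a\quad(j\in J_a),\qquad\lambda_a\le|J_a|\le n.$$
Let $a_1<\dots<a_g$ be the indices with $\lambda_a\ge\lambda_0$. The product of the $\lambda_a$ telescopes, so
$$\sum_{k=1}^g\log\lambda_{a_k}\ge\sum_{a=1}^{s-1}\log(\lambda_a/\lambda_0)\ge(s-1)\log2-\log n. \tag{11}$$

For each of these indices, $\omega_{t_aj}<1$, and hence $c_{t_a}>c_j$, for all $j\in J_a$. For $3\le k\le g-2$, we can therefore apply Lemma 2(c) with $t=t_{a_k}$, $J=J_{a_k}$, $u=t_{a_{k-2}}$, and $v=\max J_{a_{k+2}}$. The resulting move has strength $\lambda_{a_k}$ and lies within blocks $a_{k-2}$ through $a_{k+2}+1$. Moves whose indices $k$ differ by at least 6 are disjoint. By Lemma 2(a), the left side of (11) is at most $192\log\theta(x)+4\log n$. This bounds $s$. ∎

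## 5. APPLICATIONS

### 5.1 P-Stable Margins

A class of margins is P-stable if adding 1 to one row sum and to one column sum multiplies the number of tables by at most a fixed polynomial $\rho(m+n)\ge1$. See Erdős et al. (2022) and Erdős, Lippner, Nevo, and Soukup (2026) for such classes. Given a table counted by $Z^+$, change the first zero of column 1 to a one. This map is injective once the row is specified, so $\theta\le m\rho(m+n)$.

On every P-stable class, Theorem 1 thus counts tables deterministically to within a polynomial factor, and Theorem 2 gives a fully polynomial randomized approximation scheme.

### 5.2 Occurrence Matrices That Are Not Strongly Nested

Apply (7) with $x=\emptyset$, $t=n$, and $j=1$, and sum over the rows. This gives $Z^+ED_{1n}\le Z\,EA_{1n}$, so
$$\theta\le m/\Pr(D_{1n}\ge1).$$
The event $D_{1n}\ge1$ says that some species occurs on the poorest island but not on the richest. Our sampler runs in polynomial time whenever this event has at least inverse polynomial probability under the null hypothesis. The density and shape of the table are unrestricted.

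### 5.3 Few Distinct Column Sums

If $K$ is bounded, then $\theta_*$ is polynomial for all row sums. The example of Section 1.1 has $K=2$. There the trial distribution that needs exponentially many independent samples needs only polynomially many particles. After transposition, if necessary, this case also contains all the margins treated by Blanchet (2009). Within its range, his result needs no resampling and has a much better running time.

## 6. DISCUSSION

Some dependence on the margins is necessary in Theorem 1. Take both margins equal to $(2k-1,2k-1,\dots,3,3,1,1)$. Every cell is forced except those in $k$ disjoint $2\times2$ blocks, each with unit margins. Then $Z=2^k$, whereas $b$ vanishes identically and $B(\emptyset)=1$.

In this example the errors from later blocks are common to all particles, so they cancel in resampling. We do not know whether a similar cancellation makes the sampler polynomial for all margins. We have also not shown that resampling can be omitted when the CP weights are chosen differently. Finally, the constants in our proofs are very large, so Theorem 2 is not a guide to choosing $N$ in practice.

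## APPENDIX A: PROOF OF THEOREM 1

### A.1 The Lower Bound

Anari and Oveis Gharan (2017, thm. 1.1) proved that multiaffine stable polynomials $F$ and $G$ with nonnegative coefficients satisfy
$$\sum_SF_SG_S\ge e^{-h(p)}\inf_{y>0}\frac{F(y)}{y^p}\,\inf_{z>0}\frac{G(z)}{z^p}$$
for every vector $p$ with entries in $[0,1]$. Take one variable for each unfilled cell. Let $F$ be the product of the elementary symmetric polynomials that impose the remaining row sums, and define $G$ likewise for the columns. The left side is $Z(x)$. By (2), the right side at $P\in\mathcal P(x)$ is $e^{b(P)}$. Thus $B(x)\le Z(x)$.

### A.2 Imposing the Column Sums One at a Time

Let $P=(p_{ij})$ be the mean of a uniform completion of $x$. Call a cell *free* if $0<p_{ij}<1$. Let $\Omega_t$ be the set of zero–one matrices that have row sums $\mathbf r$, agree with $P$ outside the free cells, and have the correct sums in columns $1,\dots,t$. Let $\nu_t$ be the law of maximum entropy on $\Omega_t$ with mean $P$.

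The constraints are totally unimodular, so $P$ lies in the relative interior of the convex hull of $\Omega_t$. Hence $\nu_t(T)\propto\prod y_{ij}^{T_{ij}}$, with positive weights on the free cells that depend on $t$. Also,
$$\operatorname{Ent}(\nu_0)=\sum_iH(P_{i\cdot}),\qquad\operatorname{Ent}(\nu_n)=\log Z(x).$$

Let $S$ be the vector of free entries in column $t$, with mean $p$. Let $\kappa$ be the CP law with mean $p$, and let $\Phi$ be its density with respect to independent Bernoulli variables with mean $p$. Put $\epsilon_t=\log E_{\nu_{t-1}}\Phi(S)$, or $\epsilon_t=0$ if the column has no free cells.

Both $\log\nu_{t-1}$ and $\log\Phi$ are affine on $\Omega_t$. The variational inequality for relative entropy therefore gives
$$\operatorname{Ent}(\nu_{t-1})-\operatorname{Ent}(\nu_t)=\operatorname{KL}(\nu_t\,\|\,\nu_{t-1})\ge E_{\nu_t}\log\Phi-\epsilon_t=h(p)-H(p)-\epsilon_t.$$
For $t\le\ell$, the rows are independent under $\nu_{t-1}=\nu_0$, so $\epsilon_t=0$. Summing over $t$ yields
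$$\log Z(x)\le b(P)+\sum_{t>\ell}\epsilon_t. \tag{A.1}$$

### A.3 Dependence Within a Column

Fix a column $t>\ell$ with free cells. In this section and the next, expectations refer to $\nu=\nu_{t-1}$. The free entries in columns $t,\dots,n$ have a stable generating polynomial, obtained from the product of the weighted row polynomials by extracting coefficients for the earlier columns. Thus (S2) and (S3) apply to them.

Let $s_i$ be the sum of these entries in row $i$. Given all the $s_i$, their rows are independent CP vectors. In particular, the $S_i$ are conditionally independent, with means $q_i=q_i(s_i)$. Put
$$v_i=p_i(1-p_i),\qquad V=\sum_iv_i,\qquad V(q)=\sum_iq_i(1-q_i),\qquad\tau=EV(q)/V\le1.$$

**Lemma A.1.** We have $0\le q_i(s)-q_i(s-1)\le1/\Gamma_t$ and $\tau\ge1-1/\Gamma_t$. If $t<n$, then also
$$\tau\ge\tfrac12\max\{\omega_{t,t+1},\ 1-(c_t-c_{t+1})/V\}. \tag{A.2}$$

*Proof.* Fix a row $i$ whose cell $(i,t)$ is free, and let $j>t$. By Lemma 1, either $(i,j)$ is free or $p_{ij}=0$. In the second case, put $y_{ij}=0$. Let $\nu_{01}$ and $\nu_{10}$ be the probabilities of the two unequal patterns in these cells. Then
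$$y_{ij}/y_{it}=\nu_{01}/\nu_{10},\qquad\nu_{10}-\nu_{01}=p_{it}-p_{ij}\ge0,\qquad\nu_{01}\ge(1-p_{it})p_{ij},$$
where the last inequality is (S2). It follows that $1\ge y_{ij}/y_{it}\ge o(p_{ij})/o(p_{it})\ge\omega_{tj}$.

Apply (4) to $y=(y_{ij})_{j\ge t}$. The weight $y_{it}$ is the largest, so $\Psi_s(y_{-j})\ge\Psi_s(y_{-t})$. Hence the increment of $\pi_j$ is at least $\omega_{tj}$ times that of $\pi_t=q_i$. The increments sum to 1, which proves the first claim. That claim and (S2) give
$$\Gamma_t\operatorname{var}(q_i)\le\operatorname{cov}(q_i,s_i)=\operatorname{cov}(S_i,s_i)\le v_i.$$
Because $Eq_i(1-q_i)=v_i-\operatorname{var}(q_i)$, the second claim follows.

Finally, take $j=t+1$. Conditioning on all entries except $(i,t)$ and $(i,j)$ determines $s_i$, and so can only reduce the expected conditional variance of $S_i$. Thus
$$Eq_i(1-q_i)\ge\frac{\nu_{01}\nu_{10}}{\nu_{01}+\nu_{10}}\ge\tfrac12(1-p_{it})p_{ij}.$$
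The product $(1-p_{it})p_{ij}$ is at least $\omega_{tj}v_i$, and also at least $v_i-(p_{it}-p_{ij})$. Summing over $i$ gives (A.2). ∎

### A.4 The Error From One Column

**Lemma A.2.** We have $E\Phi\le C(1+V)^{1/2}$. If $\tau>0$, then $E\Phi\le1+C\tau^{-3}/\Gamma_t$.

*Proof.* We use Lindeberg's replacement method. Number the coordinates of $S$ as $1,\dots,k$. Let $G(q)$ be the mean of $\Phi$ under independent Bernoulli variables with means $q$. Then $G$ is multiaffine, $G(p)=1$, and $E\Phi=EG(q)$. Put $q^{(i)}=(p_1,\dots,p_i,q_{i+1},\dots,q_k)$ and $g_i=\partial_iG(q^{(i)})$. We have
$$EG(q^{(i-1)})-EG(q^{(i)})=\operatorname{cov}(S_i,g_i)=v_i\{E(g_i\mid S_i=1)-E(g_i\mid S_i=0)\}.$$

Couple these two conditional laws by (S3). At most one $q_l$ with $l>i$ changes, and it changes by at most $1/\Gamma_t$. The slope $\partial_i\partial_lG$ is the same at both coupled points. Evaluate it on the side whose conditioning event has probability at least $1/2$. This gives
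$$E\Phi-1\le\frac2{\Gamma_t}\sum_iv_i\,E\max_{l>i}|\partial_i\partial_lG(q^{(i)})|. \tag{A.3}$$
For the second assertion, it suffices to bound each expectation in (A.3) by $C\tau^{-3}/V$.

Let $\kappa$ have size $d$ and weights $\xi$, where $1\le d\le k-1$. Put $\eta=e_{d-1}(\xi)e_{d+1}(\xi)/e_d(\xi)^2\le1$, and scale $\xi$ so that $e_{d\pm1}(\xi)=\eta^{1/2}e_d(\xi)$. Then
$$\Phi(S)=\Phi_0\,w^S\,\mathbb 1\{|S|=d\},\qquad w_i=\frac{\xi_i}{o(p_i)}=\frac{e_d(\xi_{-i})}{e_{d-1}(\xi_{-i})},$$
for a constant $\Phi_0$. The sequence $e_s(\xi_{-i})$ is log-concave in $s$, and $e_s(\xi)=e_s(\xi_{-i})+\xi_ie_{s-1}(\xi_{-i})$. Therefore $e_{d+1}(\xi)/e_d(\xi)\le w_i\le e_d(\xi)/e_{d-1}(\xi)$, that is,
$$\eta^{1/2}\le w_i\le\eta^{-1/2}. \tag{A.4}$$

*Case (a): $\eta<1/16$.* Let $S^*$ be a most likely set under $\kappa$. Two independent samples differ with probability at least $1-\kappa(S^*)$, so (3) gives $\kappa(S^*)\ge1-2\eta$. Put
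$$\varphi=\sum_{i\notin S^*}p_i=\sum_{i\in S^*}(1-p_i).$$
By (S2), $\kappa(S^*)\le e^{-\varphi}$. Hence $\varphi\le3\eta$, $V\le6\eta$, and $\Phi(S^*)\le1/(1-2\varphi)\le2$. By (A.4), every $d$-element set satisfies
$$\Phi(S)\le2\eta^{-|S\setminus S^*|}=2\eta^{-|S^*\setminus S|}.$$

The derivative $\partial_i\partial_lG$ is a signed sum of four means of $\Phi$, with coordinates $i$ and $l$ fixed. These coordinates contribute at most 1 to at least one of the two exponents just displayed. Thus, for every $q$,
$$|\partial_i\partial_lG(q)|\le\frac8\eta\Big\{\prod_{a\notin S^*}\Big(1+\frac{q_a}\eta\Big)+\prod_{a\in S^*}\Big(1+\frac{1-q_a}\eta\Big)\Big\}.$$
At $q^{(i)}$, each product has mean at most $e^{\varphi/\eta}\le e^3$ by (S2). The expectations in (A.3) are therefore at most $C/\eta\le C/V$. The same product bound gives $E\Phi\le2e^3$.

*Case (b): $\eta\ge1/16$.* A sum of independent Bernoulli variables with variance $\sigma^2$ has characteristic function bounded in modulus by $e^{-\sigma^2z^2/C}$ for $|z|\le\pi$. By Fourier inversion, the differences of its probability function $\phi$ satisfy
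$$|\Delta^a\phi|\le C(1+\sigma^2)^{-(a+1)/2},\qquad a=0,1,2. \tag{A.5}$$

Apply this first to variables with odds $\xi_i$. By (A.4), their total variance is within a constant factor of $V$. Their sum has mode $d$, so Chebyshev's inequality gives $\phi(d)\ge(1+V)^{-1/2}/C$. The second difference centered at $d$ has modulus $2(1-\eta^{1/2})\phi(d)$. Combining this with (A.4) and (A.5) gives
$$|w_i-1|\le C/(1+V). \tag{A.6}$$

Put $\Pi(q)=\prod_a\{1+q_a(w_a-1)\}$. The equation $G(p)=1$ says that $\Phi_0\Pi(p)=1/\phi(d)\le C(1+V)^{1/2}$. Next, let $\psi$ be the probability function of a sum of independent variables with odds $w_ao(q_a)$, for $a\ne i,l$. The derivative $\partial_i\partial_lG(q)$ equals $\Phi_0\prod_{a\ne i,l}\{1+q_a(w_a-1)\}$ times
$$\begin{aligned}&\psi(d)-2\psi(d-1)+\psi(d-2)+(w_i+w_l-2)\{\psi(d-2)-\psi(d-1)\}\\&\qquad+(w_i-1)(w_l-1)\psi(d-2).\end{aligned}$$
One plus the variance of $\psi$ is at least $(1+V(q))/C$. Writing $R(q)=1+\min\{V,V(q)\}$, we obtain from (A.5) and (A.6) that
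$$|\partial_i\partial_lG(q)|\le C(1+V)^{1/2}\,\frac{\Pi(q)}{\Pi(p)}\,R(q)^{-3/2}. \tag{A.7}$$

It remains to average this bound. If each $\chi_a$ is monotone and 1-Lipschitz on $[0,1]$, then, for $z$ in any fixed bounded interval,
$$E\exp\Big[z\sum_a\{\chi_a(q_a)-E\chi_a(q_a)\}\Big]\le e^{Cz^2V}. \tag{A.8}$$
To see this, separate the increasing from the decreasing functions by Cauchy–Schwarz, and factor each group by (S2). Each centered term is bounded by 1 and has variance at most $v_a$.

By concavity of the logarithm, $\log\{\Pi(q)/\Pi(p)\}$ is at most a linear combination of the $q_a-p_a$ with coefficients of modulus at most $C/(1+V)$. Hence (A.8) gives $E\{\Pi(q^{(i)})/\Pi(p)\}^2\le C$ for $0\le i\le k$. Because $G\le\Phi_0\Pi$, this proves that $E\Phi\le C(1+V)^{1/2}$.

The function $q(1-q)$ is a sum of two monotone 1-Lipschitz functions, and $EV(q^{(i)})\ge\tau V$. Using (A.8) with $|z|$ a small multiple of $\tau$ gives
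$$\Pr\{V(q^{(i)})<\tau V/2\}\le2e^{-\tau^2V/C}.$$
It follows that $ER(q^{(i)})^{-3}\le C\tau^{-6}(1+V)^{-3}$. By Cauchy–Schwarz and (A.7), the expectations in (A.3) are at most $C\tau^{-3}/(1+V)$. ∎

### A.5 Completion of the Proof

If $\Gamma_t\ge2$, then $\tau\ge1/2$, and Lemma A.2 gives $\epsilon_t\le C/\Gamma_t$.

Suppose that $\Gamma_t<2$ and $t<n$, so that $\Delta=c_t-c_{t+1}\ge1$. By (A.2) and Lemma A.2, $\epsilon_t\le C+3\log(1/\omega_{t,t+1})$. If $V\ge2\Delta$, then $\tau\ge1/4$ and $\epsilon_t\le C$. Otherwise, the first bound of Lemma A.2 gives $\epsilon_t\le C+\frac12\log\Delta$. Thus $\epsilon_t\le C+3\log\mu_t$. Because $1/\Gamma_t>1/2$, we can absorb the constant, and any $\log\mu_t<\log\lambda_0$, into $C/\Gamma_t$.

For the last column, $\epsilon_n\le C\log(2m)$. Altogether, $\sum_{t>\ell}\epsilon_t\le CL+C\log(2m)$. Part (a) now follows from (A.1) and Lemma 3.

For (b), if $\theta_*=(2mn)^K$, then (a) bounds $Z(x)/B(x)$ for every table. Otherwise, let $x$ consist of a fixed number of initial cells of a uniform table, with $\ell<n$. By (10),
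$$E\,\frac{Z(x;\mathbf c^{\ell+1\to n})}{Z(x)}\le\frac{Z(\emptyset;\mathbf c^{\ell+1\to n})}Z\le\theta.$$
By Markov's inequality and a union bound, all $mn+1$ initial segments satisfy $\theta(x)\le(mn+1)\theta/\varepsilon$, with probability at least $1-\varepsilon$. On this event, (a) gives $B(x)\le Z(x)\le\Lambda B(x)$ after $C$ is enlarged. Dividing by the same inequalities for $x=\emptyset$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

We first show that $Q(x'\mid x)\ge1/(mn^2)$ whenever $Z(x')>0$. A forced cell has probability 1. Otherwise, the undetermined part of the current column is CP with weights in $[1/n,n]$. By (4), a nonzero inclusion probability is at least its value at size 1, which is at least $1/(mn^2)$. Taking complements gives the same bound for a zero.

For $g:\Sigma\to[0,1]$, let $F_g(x)$ be the sum of $g$ over the completions of $x$. After $k$ cells, put $M_k(g)=\sum_aW_aF_g(x_a)$, and set it to 0 if the algorithm has stopped. The value $F_g(x)$ is the sum of its values at the two extensions of $x$. By (1), $M_k(g)$ is therefore a nonnegative martingale. It starts at $\sum_Tg(T)$ and ends at $\hat Z(g)$, which proves unbiasedness.

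Apply Theorem 1(b) with $\varepsilon\delta$ in place of $\varepsilon$. Let $g$ equal $f$ on the tables that satisfy its conclusion, and 0 on the others. Then $\sum_T(f-g)(T)\le\varepsilon\delta Z$. By Markov's inequality, $\hat Z(f-g)\le\varepsilon Z$ with probability at least $1-\delta$. On that event, the error in estimating the sum of $f-g$ is at most $\varepsilon Z$.

If $F_g(x')>0$, then its parent $x$ satisfies $F_g(x')\le Z(x)\le2\Lambda\hat B(x)$. Given the first $k$ steps, $M_{k+1}(g)$ is thus a sum of $N$ independent nonnegative terms, each at most $2\Lambda mn^2U/N$. Also, $U\le M_k(1)$, because $\hat B(x)\le Z(x)$ for every $x$. Hence
$$\operatorname{var}\{M_{k+1}(g)\mid\text{first }k\text{ steps}\}\le\frac{2\Lambda mn^2}N\,M_k(1)M_k(g).$$

Stop the martingales when $M_k(1)$ first exceeds $Z/\delta$. By Doob's inequality, this happens with probability at most $\delta$. Summing over the $mn$ steps shows that the stopped value of $M(g)$ has variance at most $2\Lambda m^2n^3Z^2/(N\delta)$. If
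$$N\ge2\Lambda m^2n^3/(\varepsilon\delta)^2,$$
then Chebyshev's inequality bounds its error by $\varepsilon Z$, except with probability $\delta$.

The total error is therefore at most $2\varepsilon Z$ with probability at least $1-3\delta$. Replacing $\varepsilon$ and $\delta$ by $\varepsilon/2$ and $\delta/3$ gives the stated bound. The algorithm evaluates $O(mnN)$ scores and CP probabilities, each in polynomial time. ∎
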